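# Which Taste Distributions Let Optimal Instruments Identify the BLP Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin and Xie (2026) give a numerical example, with normal tastes, in which the conditional moment restriction identifies the Berry–Levinsohn–Pakes model but the optimal-instrument moments have a second root. We ask whether another family of taste distributions would remove the problem. The answer is no if the random coefficient multiplies a characteristic that takes two nonzero values of different size. For every smooth, identifiable family with finite means, every false taste parameter is then a root in some design that the conditional restriction identifies. In particular, no such family has a demand inverse that is linear in its parameters. With normal tastes, any finite list of false values can be roots at once. The answer is yes if the characteristic is binary. The demand inverse is then given by Voiculescu's S-transform, and the linear families that start from the logit are the free multiplicative convolution semigroups. They include the nested logit and the approximate regression of Salanié and Wolak, which turns out to be exact. We also construct random-coefficient models with linear inverses for any number of group dummies.

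## 1 Introduction

The demand model of Berry, Levinsohn, and Pakes (1995), or BLP, is identified from a conditional moment restriction and estimated from unconditional moments. A common recommendation is to form those moments with the optimal instrument of Chamberlain (1987). Jin and Xie (2026) show that this step can lose identification. In their example, price has a normal random coefficient, and numerical evaluation of the optimal-instrument moments reveals a false root. They attribute this identification gap to the nonlinearity of the demand inverse.

The shape of the inverse depends on the taste distribution, which the researcher chooses. The nested logit is a random-coefficient model (Cardell, 1997) whose inverse is linear in its parameters (Berry, 1994), so it has no gap. This paper asks which other families of taste distributions share that property. The answer turns on the characteristic that carries the random coefficient.

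**Example 1.1.** Let the characteristic be a dummy $u_j\in\{0,1\}$, and let $S=\sum_j u_js_j$ be the total share of the products that have it. Consider the regression

$$\log(s_j/s_0)=x_j'\beta+\alpha p_j+\sigma\,u_j\left(\tfrac12-S\right)+\xi_j. \tag{1}$$

Salanié and Wolak (2022) derive (1) as an approximation for a small taste variance $\sigma$. We show that, for every $\sigma\ge0$, it is the exact inverse of a random-coefficient logit model whose taste has mean zero and variance $\sigma+\sigma^2/12$. In this family, any instruments that satisfy the rank condition identify the parameters.

Now let $u_j$ take the values $0$, $1$ and $2$. Then no smooth, identifiable family with finite means is free of the gap. Whatever the family, each false $\sigma$ solves the optimal-instrument moments in some design that the conditional restriction identifies.

The negative half of the example is our main result (Theorem 3). We first show that a false $\sigma_1$ can be made a root whenever the chord of the demand inverse from $\sigma_0$ to $\sigma_1$ is not tangent to the inverse at $\sigma_0$. We then show that no chord is tangent. Shrinking the characteristic is equivalent to adding independent noise to utility. Tangency both before and after the noise is added would produce a conditional expectation with the same law as the variable being predicted. That forces the two taste distributions to be translates of each other.

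The positive half comes from free probability. For a binary characteristic, adding the taste terms of two demand inverses corresponds to free multiplicative convolution. This yields a complete list of the functions of $S$ that can replace $\frac12-S$ in (1) (Theorem 6). A different construction covers several groups of products (Theorem 7).

**Related literature.** Domínguez and Lobato (2004) showed by example that optimal instruments can lose identification, and Jin and Xie (2026) brought the point to the BLP model. Komunjer (2012) gives sufficient conditions for global identification by unconditional moments. Knittel and Metaxoglou (2014) document multiple local optima in BLP estimation, and Yang and Kimoto (2026) document multiple roots in production-function estimation. Berry and Haile (2014) identify demand from the conditional restriction under completeness. We know of no earlier result on false roots that covers general taste families.

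A second literature specifies linear inverses directly (Fosgerau, Monardo, and de Palma, 2024; Monardo, Fosgerau, and de Palma, 2026). Those models have a representative-consumer foundation and need not be random utility models. Ours are exact random-coefficient logits. McFadden and Train (2000) and Chang, Narita, and Saito (2024) study approximation by mixed logits, and the latter also find that the geometry of the characteristics is decisive.

The S-transform is due to Voiculescu (1987). The analytic content of Theorem 6 is the theorem of Bercovici and Voiculescu (1993) on free infinite divisibility; our contribution there is the link to demand inversion. The decomposition of the logistic law in Lemma 1 is the one behind Cardell (1997).

**Organization.** Section 2 sets out the model. Section 3 states the results, and Section 4 concludes. Lemmas and proofs are in the Appendix.

**Notations.** $\Lambda(y)=e^y/(1+e^y)$, $\operatorname{logit}=\Lambda^{-1}$, and $L$ is a random variable with distribution function $\Lambda$. For a measure $P$ we write $Pf=\int f\,dP$. The market index is suppressed.

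## 2 Model and Moment Conditions

### 2.1 Model

There are $J\ge2$ inside products. Product $j$ has characteristics $x_j\in\mathcal X\subset\mathbb R^{d_x}$. The first coordinate is a constant, and the coordinates are linearly independent on $\mathcal X$. A subvector $u_j$ of $x_j$ carries a random coefficient $b\sim F_\sigma$, so shares are

$$s_j=\int\frac{\exp(y_j+u_j'b)}{1+\sum_{i=1}^J\exp(y_i+u_i'b)}\,dF_\sigma(b). \tag{2}$$

Let $y_j(\sigma)$ be the unique solution of (2) at the observed shares (Berry, 1994). We treat two specifications.

- **Specification A.** $y_j=x_j'\beta+\alpha p_j+\xi_j$, with $x_j$ exogenous and price endogenous. This is the general model of Jin and Xie.
- **Specification B.** $x_j=(1,p_j)$, $u_j=p_j$ and $y_j=\beta+\alpha p_j+\xi_j$, with price endogenous. This is the model of their simulations, with an intercept.

Write $\theta=(\sigma,\alpha,\beta)$, and let $\xi_j(\theta)$ be the residual computed from $y_j(\sigma)$. The linear parameters are unrestricted. The parameter $\sigma$ lies in a compact set $\Theta_\sigma\subset\mathbb R^k$, with the true value $\sigma_0$ in its interior.

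### 2.2 The Identification Gap

A *design* is a joint law of instruments $z_j$, characteristics, prices and $\xi$ with $\mathbb E[\xi_j\mid z_j]=0$, in which shares are generated at $\theta_0$. In Specification A, $z_j$ contains $x_j$. Put

$$\Gamma_j=\mathbb E[\nabla_\theta\xi_j(\theta_0)\mid z_j],\qquad \Sigma_j=\mathbb E[\xi_j^2\mid z_j].$$

The optimal-instrument moments and their Jacobian at the truth are

$$\Psi(\theta)=\frac1J\sum_j\mathbb E\left[\Sigma_j^{-1}\Gamma_j\,\xi_j(\theta)\right],\qquad M=\frac1J\sum_j\mathbb E\left[\Sigma_j^{-1}\Gamma_j\Gamma_j'\right].$$

A design is *regular* if all variables are bounded, $\Sigma_j$ is bounded away from zero, $M$ is nonsingular, and $\theta_0$ is the only solution of $\mathbb E[\xi_j(\theta)\mid z_j]=0$, $j=1,\dots,J$. A *false root* is a $\theta\neq\theta_0$ with $\Psi(\theta)=0$. It is *nondegenerate* if $\nabla_\theta\Psi(\theta)$ is nonsingular. The family $\{F_\sigma\}$ is *gap-free at* $\sigma_0$ if no regular design with true taste parameter $\sigma_0$ has a false root.

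## 3 Identification Theory

### 3.1 General Theory

Define the binary-choice share and its inverse by

$$G_\sigma(y,u)=\int\Lambda(y+u'b)\,dF_\sigma(b)=\Pr(L-u'b\le y),\qquad q_\sigma(\cdot,u)=G_\sigma(\cdot,u)^{-1},$$

where $L$ is independent of $b$. Suppose all inside products have the same $u$, and $s_j=\omega_jS$ with $\sum_j\omega_j=1$. Substitution in (2) shows that

$$y_j(\sigma)=\log\omega_j+q_\sigma(S,u). \tag{3}$$

We regard $q_\sigma$ as a function of $(x,S)\in\mathcal D:=\mathcal X\times(0,1)$. Let $\mathcal L$ be the space of linear functions $x'a$ on $\mathcal D$, and put

$$m_\sigma=q_\sigma-q_{\sigma_0},\qquad A_\sigma=\nabla_\sigma q_\sigma,\qquad \mathcal T_\sigma=\mathcal L+\{c'A_\sigma:c\in\mathbb R^k\}.$$

We call $m_\sigma$ a chord and $\mathcal T_\sigma$ a tangent space.

**Condition 3.1.**

1. (Smoothness) For each $u$ that occurs in $\mathcal X$, $G_\sigma(y,u)$ is continuously differentiable in $(y,\sigma)$, for $\sigma$ in a neighborhood of $\Theta_\sigma$.
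2. (No redundant parameters) For $\sigma\ne\sigma'$ in $\Theta_\sigma$, $q_\sigma-q_{\sigma'}\notin\mathcal L$. For $\sigma\in\Theta_\sigma$ and $c\neq0$, $c'A_\sigma\notin\mathcal L$.

**Remark 1.** Part 2 says that changing $\sigma$ does more than shift the location of $b$, which is already a linear parameter. For a scalar coefficient it holds in any scale family $b=\sigma v$ with $\sigma>0$ and $0<\operatorname{Var}(v)<\infty$, provided $u$ is not identically zero.

**Theorem 1 (Specification A).** *Assume Condition 3.1 and $\alpha_0\ne0$, and let $\sigma_1\in\Theta_\sigma$ satisfy $m_{\sigma_1}\notin\mathcal T_{\sigma_0}$. Fix any $\alpha_1\ne\alpha_0$, any slope coefficients for $\beta_1$, and any bounded, nondegenerate law with mean zero.*

1. *There are an intercept for $\beta_1$ and a regular design in which $\theta_1=(\sigma_1,\alpha_1,\beta_1)$ is a false root. The $\xi_j$ are i.i.d. with the given law and independent of the instruments.*
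2. *The root can be made nondegenerate if, in addition, $m_{\sigma_1}\notin\mathcal T_{\sigma_1}$ and*

$$(x,A_{\sigma_0})\text{ and }(x,A_{\sigma_1})\text{ are each linearly independent on a common set of }d_x+k\text{ points of }\mathcal D. \tag{4}$$

**Theorem 2 (Specification B).** *Assume Condition 3.1. Let $\sigma_1,\dots,\sigma_R\in\Theta_\sigma$ be such that $m_{\sigma_1},\dots,m_{\sigma_R}$ are linearly independent modulo $\mathcal T_{\sigma_r}$ for each $r=0,\dots,R$. For any $\alpha_1,\dots,\alpha_R$ there are intercepts $\beta_r$ and a regular design in which every $(\sigma_r,\alpha_r,\beta_r)$, $r\geq1$, is a nondegenerate false root.*

**Remark 2.** The false price coefficient can have the wrong sign. In both constructions all products share one instrument vector, so conditioning on the whole market's instruments changes nothing. A nondegenerate root survives any $C^1$-small perturbation of $\Psi$, so it does not depend on exact tuning of the design. The proof of Theorem 2 also gives false roots in the model without an intercept, for suitable $\alpha_r$.

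### 3.2 Theory for Non-Binary Characteristics

**Condition 3.2.**

1. (Tastes) Each $F_\sigma$ has a finite mean. For each $u$ that occurs in $\mathcal X$, $\sup_y\|\nabla_\sigma G_\sigma(y,u)\|$ is locally bounded in $\sigma$.
2. (Two scales) If $u\ne0$ occurs in $\mathcal X$, so does $cu$ for some $c$ with $|c|\notin\{0,1\}$.

**Remark 3.** Part 1 holds if $b=\phi(\sigma,v)$, where $\phi$ is smooth in $\sigma$ and both $\phi$ and $\nabla_\sigma\phi$ have integrable local bounds. It also holds for smooth finite mixtures of such families. It therefore covers normal, lognormal and discrete tastes. Part 2 holds if $u$ ranges over an open set. For scalar $u$ it requires only two nonzero values of different size, as with the prices $\{-4,2,3\}$ in the example of Jin and Xie.

**Theorem 3 (No family is gap-free).** *Under Conditions 3.1 and 3.2,*

$$m_{\sigma_1}\notin\mathcal T_{\sigma_0}\cup\mathcal T_{\sigma_1}\qquad\text{for every }\sigma_1\in\Theta_\sigma\setminus\{\sigma_0\}.$$

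*Hence every such $\sigma_1$ is the taste parameter of a false root in some regular design, both in Specification A (with $\alpha_0\neq0$) and in Specification B. In Specification B the root can be made nondegenerate. The same is true in Specification A if $u$ is scalar or $\sigma_1$ is close enough to $\sigma_0$.*

**Remark 4.** If the inverse were affine in $\sigma$, or in a smooth reparametrization of $\sigma$, every chord would be tangent. So under these conditions no family has a linear inverse.

For normal tastes the second scale is not needed, and the number of false roots is unbounded.

**Theorem 4 (Normal tastes).** *Let $F_\sigma=N(0,\Omega(\sigma))$ with $\Omega$ continuously differentiable, and assume Condition 3.1.*

1. *For any $\mathcal X$, $m_{\sigma_1}\notin\mathcal T_{\sigma_0}\cup\mathcal T_{\sigma_1}$ whenever $\sigma_1\ne\sigma_0$.*
2. *In Specification B, let $\Omega(\sigma)=\sigma^2$ with $\sigma>0$, and let the set of prices contain an interval. Then any finitely many false values of $\sigma$ occur as nondegenerate false roots in a single regular design.*

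### 3.3 Theory for a Binary Characteristic

Consider Specification A with scalar $u_j\in\{0,1\}$, which includes a random coefficient on the constant. Let $S=\sum_ju_js_j$. For a taste distribution $F$, put $h_F(S)=q_F(S,1)-\operatorname{logit}S$. Choice within each of the two groups is logit, so (2) inverts to

$$y_j=\log(s_j/s_0)+u_j\,h_F(S). \tag{5}$$

Write $h_\sigma$ for $h_{F_\sigma}$.

**Theorem 5.** *Under Condition 3.1, the family is gap-free at $\sigma_0$ if and only if, for every $\sigma\in\Theta_\sigma$, $h_\sigma-h_{\sigma_0}$ lies in the span of $1$ and the components of $\nabla_\sigma h_{\sigma_0}$.*

So a gap-free family is linear up to reparametrization. To find such families, let $\mu$ be the law of $e^b$. Its S-transform is

$$\mathcal S_\mu(t)=\frac{1+t}{t}\,\psi_\mu^{-1}(t),\quad -1<t<0,\qquad\text{where }\ \psi_\mu(\zeta)=\int\frac{\zeta w}{1-\zeta w}\,d\mu(w),\quad\zeta<0.$$

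Since $\psi_\mu(-e^y)=-G_F(y,1)$, we obtain

$$h_F(S)=\log\mathcal S_\mu(-S). \tag{6}$$

The free multiplicative convolution of two laws on $(0,\infty)$ is the law whose S-transform is the product of theirs (Voiculescu, 1987; Bercovici and Voiculescu, 1993). By (6), a family with $h_\sigma=\sigma h$ is a semigroup under this convolution.

**Theorem 6.** *For $h:(0,1)\to\mathbb R$ the following are equivalent.*

1. *For all small $\sigma>0$ there is a taste distribution $F$ with $h_F=\sigma h$.*
2. *The same holds for all $\sigma\ge0$.*
3. *For some constant $a$ and finite nonnegative measure $\nu$ on $[-1,1]$,*

$$h(S)=a+\int\frac{2S-1}{1-\lambda(2S-1)}\,d\nu(\lambda). \tag{7}$$

**Remark 5.** Given (6), this is the Bercovici–Voiculescu characterization of free multiplicative infinite divisibility; see Arizmendi and Hasebe (2018, Theorem 2.3). The Appendix gives a direct proof in demand notation. The functions (7) form a convex cone. Thus any $h_1,\dots,h_k$ of this form give an exact model with $h_\sigma=\sum_l\sigma_lh_l$, $\sigma\in[0,\infty)^k$, which can be estimated by linear instrumental variables. Some cases follow.

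- Lebesgue measure gives $h=\operatorname{logit}S$, the nested logit.
- A point mass at zero gives $h=S-\frac12$, which is equation (1). Here $e^b$ has the law of free multiplicative Brownian motion (Biane, 1997). The quantile function of $L-b$ is $\operatorname{logit}S+\sigma(S-\frac12)$. Its integral is zero and its square integrates to $\pi^2/3+\sigma+\sigma^2/12$, which gives the moments in Example 1.1.
- The functions $\log S$, $-\log(1-S)$ and $(S^\lambda-1)/\lambda$ for $0<|\lambda|\le1$ are admissible, and $S^2$ is not. This follows from Lemma 4(a).

### 3.4 Theory for Group Dummies

Let products fall into groups $g=0,\dots,n$, with the outside good in group $0$. Let $u_j\in\{0,1\}^n$ collect the dummies for groups $1,\dots,n$. Write $\mathbf S=(S_0,\dots,S_n)$ for the group shares.

**Theorem 7.** *Let $H_1,\dots,H_k$ be real polynomials in $n+1$ variables. There is an $\varepsilon>0$ such that, whenever $\tau\ge1$ and $\|\sigma\|\le\varepsilon\tau$, some distribution of $b\in\mathbb R^n$ has the exact inverse*

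$$y_j=\log\frac{s_j}{s_0}+\tau\log\frac{S_g}{S_0}+\sum_{l=1}^k\sigma_l\,(\partial_g-\partial_0)H_l(\mathbf S),\qquad j\text{ in group }g. \tag{8}$$

*The distribution does not depend on the number of products or on their assignment to groups.*

**Remark 6.** At $\sigma=0$ this is a nested logit. The polynomials $S_gS_{g'}$ add one substitution parameter for each pair of groups. Since (8) is linear in $(\tau,\sigma)$, we have $\Psi(\theta)=M(\theta-\theta_0)$, and these families are gap-free.

## 4 Conclusion

The gap found by Jin and Xie (2026) cannot be removed by changing the taste distribution when the random coefficient multiplies a price or another characteristic that varies in size. For one nonnegative characteristic the answer is complete: among smooth, identifiable families with finite means, a gap-free family exists if and only if the characteristic takes a single nonzero value. Dummy characteristics admit many exact models with linear inverses beyond the nested logit.

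The results have limits. The designs are constructed, so they do not show how often false roots occur in applications. They concern the optimal instrument and leave open that other instruments identify the model. Theorem 3 does not cover non-normal tastes when Condition 3.2(2) fails, as when $u$ contains both the constant and a continuous variable. Theorem 7 constructs linear families for several groups but does not classify them.

## Appendix A: Lemmas

We use the reflection identity

$$q_\sigma(S,-u)=-q_\sigma(1-S,u), \tag{9}$$

which follows from $\Lambda(-y)=1-\Lambda(y)$.

**Lemma 1 (Shrinking the characteristic adds noise).** *For $0<\rho<1$,*

$$G_\sigma(\rho y,\rho u)=\int G_\sigma(y-t,u)\,\kappa_\rho(t)\,dt,\qquad \kappa_\rho(t)=\frac{\sin\pi\rho}{2\pi(\cosh\rho t+\cos\pi\rho)}.$$

*The function $\kappa_\rho$ is a positive probability density, and its Fourier transform has no real zeros.*

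*Proof.* The Fourier transform of $\kappa_\rho$ is the standard integral $\sinh(\pi w)/(\rho\sinh(\pi w/\rho))$. The characteristic function of $L$ is $\pi w/\sinh\pi w$. Their product is the characteristic function of $L/\rho$. Finally, $G_\sigma(\rho y,\rho u)=\Pr(L/\rho-u'b\le y)$. ∎

**Lemma 2 (Tangency at two scales).** *Assume Conditions 3.1(1) and 3.2(1). Let $u$ and $\rho u$ occur in $\mathcal X$ up to sign, with $0<\rho<1$. Suppose that, for some $c\in\mathbb R^k$, the function $q_{\sigma_1}-q_{\sigma_0}-c'A_{\sigma_0}$ is constant in $S$ at $u$ and also at $\rho u$. Then $q_{\sigma_1}-q_{\sigma_0}$ is constant in $S$ at both points.*

*Proof.* Write $G_\sigma(y)=G_\sigma(y,u)$ and $\tilde G_\sigma(y)=G_\sigma(\rho y,\rho u)$. Then $\tilde G_\sigma^{-1}=q_\sigma(\cdot,\rho u)/\rho$. Define the increasing maps

$$T=G_{\sigma_1}^{-1}\circ G_{\sigma_0},\qquad \tilde T=\tilde G_{\sigma_1}^{-1}\circ\tilde G_{\sigma_0}.$$

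By implicit differentiation, $\nabla_\sigma q_\sigma=-\nabla_\sigma G_\sigma/\partial_yG_\sigma$. The hypothesis therefore says that, for constants $a$ and $\tilde a$,

$$(T(y)-y-a)\,\partial_yG_{\sigma_0}(y)=-c'\nabla_\sigma G_{\sigma_0}(y),$$
$$(\tilde T(y)-y-\tilde a)\,\partial_y\tilde G_{\sigma_0}(y)=-c'\nabla_\sigma\tilde G_{\sigma_0}(y).$$

By Lemma 1 and dominated convergence, the second right-hand side is the convolution of the first with $\kappa_\rho$. Hence

$$\tilde T(w)-w-\tilde a=\frac{\int(T(y)-y-a)\,\partial_yG_{\sigma_0}(y)\,\kappa_\rho(w-y)\,dy}{\int\partial_yG_{\sigma_0}(y)\,\kappa_\rho(w-y)\,dy}.$$

Let $Y\sim G_{\sigma_0}$ and $C\sim\kappa_\rho$ be independent, and put $U=\tilde T(Y+C)$ and $V=T(Y)+C$. Both $U$ and $V$ have distribution function $\tilde G_{\sigma_1}$, which has a finite mean. The last display reads

$$U-\tilde a=\mathbb E[V\mid Y+C]-a.$$

Taking expectations gives $a=\tilde a$. So $U$ is a conditional expectation of $V$ with the same law as $V$.

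The equality case of Jensen's inequality now applies. With $\phi(v)=\sqrt{1+v^2}$,

$$\mathbb E\left[\phi(V)-\phi(U)-\phi'(U)(V-U)\right]=0,$$

and strict convexity gives $U=V$ almost surely. The pair $(Y,C)$ has a positive density on $\mathbb R^2$, and $T$ and $\tilde T$ are continuous. Thus

$$\tilde T(y+t)-(y+t)=T(y)-y\qquad\text{for all }y,t.$$

Both sides must be constant. ∎

**Lemma 3 (Finite supports).** *Assume Condition 3.1.*

*(a) Given finitely many linearly independent finite families of functions on $\mathcal D$, there is a finite $D\subset\mathcal D$ on which each stays independent. It can be chosen so that $(x,A_{\sigma_0})$ is independent on $D$, and $(x,m_\sigma)$ is independent on $D$ for every $\sigma\in\Theta_\sigma\setminus\{\sigma_0\}$.*

*(b) Property (4) holds for all $\sigma_1$ near $\sigma_0$. If $u$ is scalar and Condition 3.2 holds, it holds for all $\sigma_1\in\Theta_\sigma$.*

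*Proof.* (a) Any $N$ independent functions are independent on some $N$ points. Choose a finite set on which $(x,A_{\sigma_0})$ is independent. On that set, the map $\sigma\mapsto m_\sigma$ modulo $\mathcal L$ has an injective derivative at $\sigma_0$. So it is nonzero on a punctured open neighborhood of $\sigma_0$. Every other $\sigma$ has a finite set on which $(x,m_\sigma)$ is independent, and that set also serves nearby values. By compactness finitely many sets suffice. Take the union of all the sets chosen.

(b) The first claim follows from continuity of $A_\sigma$. For the second, choose $\tilde x\in\mathcal X$ such that $0<|\tilde u|<|u|$ for some other $u$ occurring in $\mathcal X$. Fix $\sigma\in\{\sigma_0,\sigma_1\}$.

We claim that $(1,A_\sigma(\cdot,\tilde u))$ is independent on $(0,1)$. Suppose $c'A_\sigma(\cdot,\tilde u)\equiv-\lambda\tilde u$ for a constant $\lambda$. For $u>0$ occurring up to sign, consider the bounded continuous function

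$$B_u(y)=(c'\nabla_\sigma-\lambda\partial_y)\left[G_\sigma(uy,u)\right].$$

It vanishes identically if and only if $c'A_\sigma(\cdot,u)\equiv-\lambda u$. By Lemma 1, $B_{\rho u}$ is the convolution of $B_u$ with a rescaling of $\kappa_\rho$. By Wiener's theorem, convolution with an integrable function whose Fourier transform has no zeros is injective on bounded functions. So if one $B_u$ vanishes, all do. With (9), this gives $c'A_\sigma=-\lambda u\in\mathcal L$, and hence $c=0$.

The function $A_\sigma(\cdot,\tilde u)$ is also real analytic. Indeed, $G_\sigma$ is analytic in $y$. By Lemma 1, $\nabla_\sigma G_\sigma(\cdot,|\tilde u|)$ is, after rescaling, a bounded function convolved with $\kappa_\rho$, and $\kappa_\rho$ is analytic with an integrable bound on a complex strip.

The determinants $\det[(1,A_\sigma(S_l,\tilde u)')]_{l=0}^k$, for $\sigma=\sigma_0$ and $\sigma=\sigma_1$, are therefore nonzero analytic functions on $(0,1)^{k+1}$. Choose a point where neither vanishes. To these $k+1$ points $(\tilde x,S_l)$ add $d_x-1$ points whose $x$-values complete $\tilde x$ to a basis. This gives (4). ∎

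The last lemma collects two classical results. Let $\mathcal P$ be the class of real functions on $(0,1)$ that extend analytically to $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$ with nonnegative imaginary part on the upper half-plane.

**Lemma 4.** *(a) (Loewner; see Bhatia, 1997, Section V.4.) $\mathcal P$ consists exactly of the functions (7). It is also the class of operator monotone functions on $(0,1)$, and so is closed under finite pointwise limits.*

*(b) (Schilling, Song, and Vondraček, 2012, Theorem 6.2.) Let $\Phi$ be analytic on $\mathbb C\setminus(-\infty,0]$, map the upper half-plane into itself, and increase from $0$ to $1$ on $(0,\infty)$. Then $\Phi(\zeta)=\int\frac{\zeta}{\zeta+r}\,dP(r)$ for a probability measure $P$ on $(0,\infty)$.*

## Appendix B: Proofs of Main Theorems

The first two proofs use the following fact. For any $\ell<-\log J$, there is a random vector $\omega$ in the open simplex with $\mathbb E\log\omega_j=\ell$ and $\operatorname{Var}(\log\omega_j)>0$ for all $j$. Take a uniformly random permutation of a fixed vector whose logarithms average to $\ell$.

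### Proof of Theorem 1

Write $m=m_{\sigma_1}$ and $Z_i=(x',A_{\sigma_i}')'$ for $i=0,1$.

**Step 1: Instruments.** Take $D$ from Lemma 3(a), with $(Z_0,m)$ independent on $D$. Draw $(x,S)$ from a law with support $D$, and draw an independent fair sign $\eta$. Let every $z_j$ equal $z=(x,S,\eta)$.

Since $m$ is outside the span of $Z_0$, there is a function $v$ on $D$ with $\mathbb E[Z_0v]=0$ and $\mathbb E[vm]\ne0$. For $\lambda>0$ set

$$a=\frac{\mathbb E[vm]}{\mathbb E[v^2]+\lambda^2},\qquad e=a(v+\lambda\eta),\qquad w=m-e.$$

Then $\mathbb E[e^2]=a\,\mathbb E[vm]=\mathbb E[em]$, so

$$\mathbb E[Z_0e]=0,\qquad \mathbb E[we]=0. \tag{10}$$

**Step 2: Prices and shares.** Define

$$\bar p=\frac{w-x'(\beta_1-\beta_0)}{\alpha_1-\alpha_0},\qquad \ell=x'\beta_0+\alpha_0\bar p-q_{\sigma_0}(S,u).$$

Changing the intercept of $\beta_1$ shifts $\ell$ by an arbitrary constant. Choose it so that $\ell<-\log J$ always. Given $z$, draw $\omega$ with $\mathbb E[\log\omega_j\mid z]=\ell$. Draw the $\xi_j$ i.i.d. from the given law, independently of $(z,\omega)$. Set $x_j=x$ and

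$$p_j=\frac{\log\omega_j+q_{\sigma_0}(S,u)-x'\beta_0-\xi_j}{\alpha_0}.$$

The true mean utilities are $\log\omega_j+q_{\sigma_0}(S,u)$, so $s_j=\omega_jS$. Also $\mathbb E[p_j\mid z]=\bar p$. By (3),

$$\mathbb E[\xi_j(\theta)\mid z]=m_\sigma-(\alpha-\alpha_0)\bar p-x'(\beta-\beta_0). \tag{11}$$

**Step 3: Regularity and the root.** In (11) only $\bar p$ depends on $\eta$, and it does so with a nonzero coefficient. If (11) vanishes, then $\alpha=\alpha_0$. Lemma 3(a) then gives $\sigma=\sigma_0$ and $\beta=\beta_0$. For the same reason, the components of $\Gamma_j=(A_{\sigma_0}',-\bar p,-x')'$ are linearly independent. Since $\Sigma_j$ is a positive constant, the design is regular.

At $\theta_1$, expression (11) equals $m-w=e$. The components of $\Gamma_j$ span the same space as $(Z_0,w)$. So (10) gives $\Psi(\theta_1)=0$.

**Step 4: Nondegeneracy.** Under the additional hypotheses, choose $D$ so that $(Z_1,m)$ is also independent on it and it contains the points in (4). Give those points equal mass, and give the other points so little mass that $B=\mathbb E[Z_0Z_1']$ is nonsingular. Put

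$$m^\perp=m-Z_1'B^{-1}\mathbb E[Z_0m].$$

This function is nonzero and orthogonal to $Z_0$. So $v$ can be chosen with both $\mathbb E[vm]\neq0$ and $\mathbb E[vm^\perp]\ne0$.

Up to nonsingular factors, $\nabla_\theta\Psi(\theta_1)$ is $\mathbb E[(Z_0',w)'(Z_1',w)]$. By (10), the Schur complement of $B$ in this matrix is

$$\mathbb E[w(m^\perp-e)]=\mathbb E[mm^\perp]-a\,\mathbb E[vm^\perp].$$

Since $a$ is strictly monotone in $\lambda$, this vanishes for at most one $\lambda$. ∎

### Proof of Theorem 2

**Step 1: An inner product.** Take $D$ from Lemma 3(a), preserving the independence of $(1,p,A_{\sigma_r},m_{\sigma_1},\dots,m_{\sigma_R})$ for each $r=0,\dots,R$. Add a point with $p\ne0$ and with $S$ so close to one that $q_{\sigma_0}-\beta_0-\alpha_0p>\log J$ there. Let $P^*$ have support $D$ and enough mass on that point that

$$P^*(q_{\sigma_0}-\beta_0-\alpha_0p)>\log J,\qquad P^*p\neq0. \tag{12}$$

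Let $\mathcal V$ be the space of functions on $D$ modulo constants. In $\mathcal V$ define

$$\mathcal U_r=\operatorname{span}(p,A_{\sigma_r}),\qquad f_r=m_{\sigma_r}-(\alpha_r-\alpha_0)p.$$

Each $\mathcal U_r$ has dimension $k+1$ and meets $\operatorname{span}(f_1,\dots,f_R)$ only at zero. Enlarge that span to a subspace $\mathcal N$ complementary to every $\mathcal U_r$. This can be done one vector at a time, because $\mathcal V$ is not a finite union of proper subspaces. Choose an inner product on $\mathcal V$ in which $\mathcal N=\mathcal U_0^\perp$.

**Step 2: The design.** Let $e_1,\dots,e_N$ be an orthonormal basis of $\mathcal V$. The instrument $z$ ranges over the $2N$ functionals $\pm\varepsilon\langle e_i,\cdot\rangle$. Each is a signed measure on $D$ with total mass zero. For small $\varepsilon$, every $P_z=P^*+z$ is a probability measure that satisfies (12).

Given $z$, draw $(p,S)\sim P_z$. Independently draw $\omega$ with $\mathbb E[\log\omega_j\mid z]=P_z(\beta_0+\alpha_0p-q_{\sigma_0})$. Set $p_j=p$ and

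$$\xi_j=\log\omega_j+q_{\sigma_0}(S,p)-\beta_0-\alpha_0p.$$

Then $\mathbb E[\xi_j\mid z]=0$ and $s_j=\omega_jS$. The variance $\Sigma(z)=\mathbb E[\xi_j^2\mid z]$ is positive and does not depend on $j$. Give $z$ probability proportional to $\Sigma(z)$. Expectations weighted by $\Sigma^{-1}$ are then proportional to uniform averages over $z$, and

$$\operatorname{avg}\,(zf)=0,\qquad \operatorname{avg}\,(zf)(z\tilde f)=\frac{\varepsilon^2}{N}\langle f,\tilde f\rangle. \tag{13}$$

**Step 3: Verification.** By (3),

$$\mathbb E[\xi_j(\theta)\mid z]=P_z\left(m_\sigma-(\alpha-\alpha_0)p-(\beta-\beta_0)\right).$$

The $P_z$ span all signed measures on $D$. By Lemma 3(a), this conditional moment vanishes only at $\theta_0$.

Set $\beta_r=\beta_0+P^*f_r$ and $\theta_r=(\sigma_r,\alpha_r,\beta_r)$. The conditional moment at $\theta_r$ is $zf_r$. The components of $\Gamma_j$ span the constants and the variables $zf$ with $f\in\mathcal U_0$. Since $f_r\perp\mathcal U_0$, (13) gives $\Psi(\theta_r)=0$.

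By (13) again, $\nabla_\theta\Psi(\theta_r)$ is nonsingular exactly when no nonzero element of $\mathcal U_r$ is orthogonal to $\mathcal U_0$. This holds because $\mathcal U_r\cap\mathcal N=\{0\}$. The case $r=0$ shows that $M$ is nonsingular.

Finally, the choice $\alpha_r=\alpha_0+P^*m_{\sigma_r}/P^*p$ gives $\beta_r=\beta_0$. With $\beta_0=0$, this yields false roots in the model without an intercept. ∎

### Proof of Theorem 3

Suppose $m_{\sigma_1}=c'A_{\sigma_0}+x'a$ on $\mathcal D$. Then $q_{\sigma_1}-q_{\sigma_0}-c'A_{\sigma_0}$ is constant in $S$ at every $u$ that occurs, and by (9) also at $-u$. By Condition 3.2(2), each nonzero $u$ belongs, up to sign, to a pair covered by Lemma 2. So $m_{\sigma_1}$ is constant in $S$ at every such $u$. It is zero at $u=0$.

Since $\int_0^1q_\sigma(S,u)\,dS=-u'\mathbb E_\sigma b$, it follows that

$$m_{\sigma_1}=-u'(\mathbb E_{\sigma_1}b-\mathbb E_{\sigma_0}b)\in\mathcal L.$$

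This contradicts Condition 3.1(2). Exchanging the roles of $\sigma_0$ and $\sigma_1$ shows that $m_{\sigma_1}\notin\mathcal T_{\sigma_1}$. The remaining claims follow from Theorem 1, Theorem 2 with $R=1$, and Lemma 3(b). ∎

### Proof of Theorem 4

Let $q(S;\tau)$ be the binary inverse when $u'b\sim N(0,\tau)$. With $\zeta=e^y$ and $W=e^{u'b}$,

$$\frac S\zeta=\mathbb E\frac{W}{1+\zeta W}=e^{\tau/2}-\zeta e^{2\tau}+O(\zeta^2).$$

This ratio is positive and smooth in $(\zeta,\tau)\in[0,\infty)^2$. So $q(S;\tau)-\log S$ is smooth up to $S=0$, and

$$q(S;\tau)=\log S-\tau/2+e^\tau S+O(S^2). \tag{14}$$

The expansion may be differentiated in $\tau$.

(1) By Condition 3.1(2), some $u$ has $\tau_1\neq\tau_0$, where $\tau_i=u'\Omega(\sigma_i)u$. If $m_{\sigma_1}\in\mathcal T_{\sigma_0}$, then for scalars $c$ and $a$,

$$q(\cdot;\tau_1)-q(\cdot;\tau_0)=c\,\partial_\tau q(\cdot;\tau_0)+a.$$

Symmetry gives $q(\frac12;\tau)=0$ for all $\tau$, so $a=0$. Matching the terms of (14) gives $c=\tau_1-\tau_0$ and $e^{\tau_1}-e^{\tau_0}=ce^{\tau_0}$. This contradicts strict convexity of the exponential. The argument for $\mathcal T_{\sigma_1}$ is symmetric.

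(2) Suppose $\sum_{i=1}^Ra_im_{\sigma_i}\in\mathcal T_{\sigma_r}$. The coefficient of $S$ in (14) gives, for some $c$,

$$\sum_{i=1}^Ra_i\left(e^{\sigma_i^2p^2}-e^{\sigma_0^2p^2}\right)=c\,p^2e^{\sigma_r^2p^2}$$

on an interval of prices. The functions $e^{\sigma_i^2t}$, $i=0,\dots,R$, and $te^{\sigma_r^2t}$ are linearly independent on any interval. So every $a_i$ is zero, and Theorem 2 applies. ∎

### Proof of Theorem 5

If the span condition fails at $\sigma_1$, then restricting to an $x$ with $u=1$ shows that $m_{\sigma_1}\notin\mathcal T_{\sigma_0}$. Theorem 1 then gives a regular design with a false root.

Conversely, suppose $h_\sigma-h_{\sigma_0}=c'\nabla_\sigma h_{\sigma_0}+a$. Let $\iota$ be the coordinate vector with $x'\iota=u$. By (5),

$$\xi_j(\theta)-\xi_j(\theta_0)=\nabla_\theta\xi_j(\theta_0)'\,t,\qquad t=(c,\ \alpha-\alpha_0,\ \beta-\beta_0-a\iota).$$

Thus $\Psi(\theta)=Mt$. In a regular design a root has $t=0$. Then $m_\sigma=au\in\mathcal L$, so $\sigma=\sigma_0$ and $a=0$. Hence $\theta=\theta_0$. ∎

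### Proof of Theorem 6

Let $\mathbb S=\{y\in\mathbb C:|\operatorname{Im}y|<\pi\}$. The function $\Lambda$ maps $\mathbb S$ conformally onto $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$ and preserves the sign of the imaginary part. Statement 2 trivially implies statement 1.

**1 implies 3.** Let $G_\sigma(y)=\int\Lambda(y+b)\,dF_\sigma(b)$, where $h_{F_\sigma}=\sigma h$. This function is analytic on $\mathbb S$. If $\operatorname{Im}y=\vartheta\in(0,\pi)$, every $\Lambda(y+b)$ lies in the set

$$\{S:\ 0<\arg(S/(1-S))\le\vartheta\}.$$

This set is the part of a closed disk above the real axis, so it is convex and contains $G_\sigma(y)$. Hence $0<\operatorname{Im}\operatorname{logit}G_\sigma(y)\le\operatorname{Im}y$. It follows that

$$h^{(\sigma)}(S)=\sigma^{-1}\left[\operatorname{logit}S-\operatorname{logit}G_\sigma(\operatorname{logit}S)\right]$$

belongs to $\mathcal P$.

On the real line, $G_\sigma$ is the inverse of the increasing function $\operatorname{logit}+\sigma h$. Therefore $h^{(\sigma)}(S)=h(G_\sigma(\operatorname{logit}S))$, and $G_\sigma(\operatorname{logit}S)\to S$ as $\sigma\to0$. The function $h=h_{F_\sigma}/\sigma$ is continuous, so $h^{(\sigma)}\to h$ pointwise. Lemma 4(a) gives (7).

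**3 implies 2.** Since the functions (7) form a cone, it suffices to take $\sigma=1$. First let $\nu$ have compact support in $(-1,1)$, and define $\phi(t)=t+h(\Lambda(t))$ on $\mathbb S$. Then $\operatorname{Im}\phi(t)$ has the sign of $\operatorname{Im}t$ and is at least as large in modulus. Also $\phi(t)-t$ stays bounded as $|\operatorname{Re}t|\to\infty$.

So $\phi:\phi^{-1}(\mathbb S)\to\mathbb S$ is proper, and all points of $\mathbb S$ have the same number of preimages, counted with multiplicity. A real point has only real preimages, and $\phi'\ge1$ on $\mathbb R$. The number is therefore one, and $\phi^{-1}$ is analytic on $\mathbb S$.

Lemma 4(b) applies to $\Phi(\zeta)=\Lambda(\phi^{-1}(\log\zeta))$. Let $F$ be the law of $-\log r$ under the resulting measure. Then $G_F(y,1)=\Lambda(\phi^{-1}(y))$, which says that $h_F=h$.

For general $\nu$, replace $\lambda$ by $(1-1/N)\lambda$ in (7). The resulting functions converge pointwise to $h$. So the quantile functions of the corresponding variables $L-b_N$ converge to $\operatorname{logit}+h$. The $b_N$ are then tight, and any weak limit point $F$ has $h_F=h$. ∎

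### Proof of Theorem 7

Put $y_0=0$, $b_0=0$ and $I_g=\log\sum_{j\in g}e^{y_j}$. The group shares are the gradient in $I$ of $\mathbb E\log\sum_ge^{I_g+b_g}$, and $y_j=\log(s_j/S_g)+I_g$ for $j$ in group $g$. With $H=\sum_l\sigma_lH_l$, equation (8) is therefore equivalent to

$$I_g-I_0=(1+\tau)\log(S_g/S_0)+(\partial_g-\partial_0)H(\mathbf S). \tag{15}$$

We take all groups to be nonempty; empty groups follow by letting $I_g\to-\infty$. Steps 1–3 treat $\tau=1$. Below, $a$ is a multi-index, and $C$ denotes constants that depend only on $n$ and the $H_l$.

**Step 1: The target surplus.** For complex $\pi$ with $\max_g|\pi_g|\le8$, consider the system

$$S_g=\frac{\pi_g\,e^{-\partial_gH(\mathbf S)/2}}{N},\qquad N=1+\sum_i\pi_i\left(e^{-\partial_iH(\mathbf S)/2}-1\right). \tag{16}$$

On the polydisc of radius $9$, the right-hand side is within $C\|\sigma\|$ of the constant map $\pi$ in $C^1$ norm. For small $\sigma$ it is a contraction, so (16) has a solution $\mathbf S(\pi)$ that is analytic in $\pi$ and real for real $\pi$. The function

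$$\varphi(\pi)=2\log N+\mathbf S'\nabla H(\mathbf S)-H(\mathbf S)$$

is analytic and bounded by $C\|\sigma\|$. By Cauchy's estimates,

$$\varphi(\pi)=\sum_a\varphi_a\pi^a,\qquad|\varphi_a|\le C\|\sigma\|\,8^{-|a|}.$$

Now set $\pi_g=e^{I_g/2}/\sum_ie^{I_i/2}$. Then $\mathbf S(\pi)$ lies in the simplex and solves (15) with $\tau=1$. It is thus a stationary point on the simplex of $\mathbf S'I-2\sum_gS_g\log S_g-H(\mathbf S)$. By (16), the value there is

$$\mathcal W(I)=2\log\sum_ge^{I_g/2}+\varphi(\pi).$$

The envelope theorem gives $\nabla\mathcal W=\mathbf S(\pi)$. It remains to find a law of $b$ whose surplus equals $\mathcal W$ up to a constant.

**Step 2: A generating family.** For $t\in(0,\infty)^{n+1}$, let $V_g=t_g^2/N_g^2$, with $N_g$ independent standard normal variables, and let $b_g=\log(V_g/V_0)$. The $V_g$ are stable with index $\frac12$. So $\sum_ge^{I_g}V_g$ has the law of $(\sum_gt_ge^{I_g/2})^2/N_0^2$, and

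$$\mathbb E\log\sum_ge^{I_g+b_g}=2\log\sum_ge^{I_g/2}+2\log\Big(1+\sum_g\pi_g(t_g-1)\Big)-2\log t_0. \tag{17}$$

Integrating out $V_0$ gives the density of $b$ (compare Carlton, 2002):

$$f_t(b)=c_n\prod_{g=0}^nt_ge^{-b_g/2}\,\Big(\sum_{g=0}^nt_g^2e^{-b_g}\Big)^{-(n+1)/2}.$$

Hence $f_t/f_{\mathbf 1}=\prod_gt_g\cdot(\sum_gw_gt_g^2)^{-(n+1)/2}$, where the weights $w_g\propto e^{-b_g}$ sum to one. For complex $t$ with $|t_g-1|\le\frac14$, we have $|\sum_gw_gt_g^2-1|\le\frac9{16}$. So the ratio is analytic in $t$ and bounded uniformly in $b$, and

$$\frac{f_t}{f_{\mathbf 1}}=\sum_aR_a(b)\,(t-\mathbf 1)^a,\qquad\sup_b|R_a(b)|\le C\,4^{|a|}.$$

Compare coefficients of $(t-\mathbf 1)^a$ in $\int f_t=1$ and in (17). For $|a|\ge1$ this gives

$$\int R_af_{\mathbf 1}\,db=0,\qquad\int\log\Big(\sum_ge^{I_g+b_g}\Big)R_af_{\mathbf 1}\,db=\gamma_a\pi^a+d_a.$$

Here $d_a$ does not depend on $I$, $|d_a|\le2$, and

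$$\gamma_a=\frac{2(-1)^{|a|-1}(|a|-1)!}{a!},\qquad|\gamma_a|\ge\frac2{|a|}.$$

**Step 3: The taste density.** Define

$$f=f_{\mathbf 1}\Big(1+\sum_{|a|\ge1}\frac{\varphi_a}{\gamma_a}R_a\Big).$$

The series converges uniformly and is bounded by $C\|\sigma\|\sum_a|a|2^{-|a|}$. This is less than one when $\|\sigma\|\le\varepsilon_0$, for some $\varepsilon_0>0$. So $f$ is a probability density. Since $f_{\mathbf 1}$ has a finite mean, we may integrate term by term. The surplus under $f$ is then $\mathcal W(I)$ plus a constant, which proves (15) for $\tau=1$.

**Step 4: General $\tau$.** For $\tau>1$, put $\rho=2/(1+\tau)$. Let $b\sim f$, and let $V_0,\dots,V_n$ now be independent of each other and of $b$, with $\mathbb Ee^{-\zeta V_g}=e^{-\zeta^\rho}$. By stability, the taste vector $\tilde b_g=b_g/\rho+\log(V_g/V_0)$ has surplus $\mathcal W(\rho I)/\rho$ plus a constant. Its shares satisfy (15) with parameters $\tau$ and $\sigma/\rho$. These values cover the ball of radius $\varepsilon_0(1+\tau)/2$, so $\varepsilon=\varepsilon_0/2$ suffices. ∎
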